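# Noncooperative Bilateral Boundary Control of a Diffusion-ODE Cascade Coupled at Interior Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two opposing controllers act on the boundary of a smooth bounded domain. They drive a stable linear parabolic equation whose values at finitely many interior points (one point in dimension one) enter a stabilizable linear ODE through an injective input matrix. We show that distances in the diffusion metric decide the outcome. We assume a visibility condition on shortest paths, which holds on intervals and on convex domains with constant diffusivity.

A defender strictly nearer to every coupling point has a stabilizing law, using the opponent's past input, that makes the ODE exactly independent of the opponent. An opponent strictly nearer to even one point can make the ODE unbounded against every locally integrable defense. When the players share the whole boundary, these two statements need no visibility assumption.

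If the defender's effort has price $\epsilon\to0$, the upper and lower values of the game are $\epsilon^{\beta+o(1)}$, where
$$\int_0^\beta\sqrt{\tfrac12\cot\tfrac{\pi t}{2}}\,dt=\min\{r,1\}$$
and $r$ is the smallest ratio of the opponent's distance to the defender's. Measuring only the ODE suffices to attain this exponent. For one coupling point in dimension at most three, exact cancellation persists for analytic semilinear equations that start from rest and face small $C^4$ attacks.

## 1. Preliminaries

### 1.1 Introduction

In many thermal and chemical processes, a lumped component sits inside a medium and can be influenced only by diffusion from the boundary. The resulting model is a parabolic equation cascaded into an ODE. Krstic [1] stabilized such a cascade by backstepping when the coupling is at an endpoint. Zhou, Ren and Xu [2] treated an interior coupling point with one controller.

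Bilateral designs place a controller at each end of the domain [3]. Chen, Vazquez and Krstic [4] gave such a design for the interior-point cascade by folding the interval about the coupling point. Their two controllers cooperate. They close by asking for a noncooperative formulation, in which the controllers are designed separately and a fault in one does not destroy stability. They also raise the difficulty of having only the ODE available for measurement.

We study the strongest form of the first question, in which the second controller is hostile. Hostile actuators have been studied for finite-dimensional systems [5]. For parabolic equations, min-max games have been characterized by operator Riccati equations [6], and Nash equilibria by optimality systems [7]. Exact disturbance decoupling has been characterized abstractly through invariant subspaces and transfer function equations [8, 9]. These descriptions do not say which actuator locations win, or by how much.

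The closest concrete results concern output tracking. Flatness produces exact controls for Gevrey signals on an interval [10], and Davron and Lissy [11] identified the trackable signals of the one-dimensional heat equation. Bárcena-Petisco and Zuazua [12] proved approximate tracking of boundary fluxes in all dimensions, and listed quantitative multidimensional results as open. Apraiz, Bárcena-Petisco and Muñoz-Matute [13] proved approximate tracking at one or two interior points of an interval. We know of no earlier distance criterion for exact cancellation in several dimensions, and of no formula for the exponent of the game.

Our results assume a stable diffusion and the visibility condition of Section 2.

- **Theorem 1** shows that the strictly nearer player wins. For example, if a single coupling point has a unique nearest boundary point, an arbitrarily small patch around that point overrules the entire remaining boundary. This example needs no convexity.
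- **Theorem 2** computes the exponent of the value. It depends on the domain, the coefficients and the ODE only through one ratio of distances. It is the same for a defender who measures only the ODE as for one who is told the whole attack at time zero.
- **Theorem 3** extends exact cancellation to analytic semilinear equations, for one point, dimension at most three, zero initial temperature and small $C^4$ attacks.

The main tool is a holomorphic right inverse of the boundary-to-point transfer function whose growth rate is arbitrarily close to the geodesic distance. Its construction combines Agmon's weighted estimates [14] with the classical WKB expansion, and is a complex-frequency counterpart of Varadhan's formula [15].

Section 2 formulates the game. Section 3 builds the strategies from two kernels and proves the theorems. Section 4 establishes the existence and bounds of the kernels, and Section 5 concludes.

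### 1.2 Notation

A hat denotes the Laplace transform, and $*$ denotes convolution in time. Signals vanish for $t<0$. With $\mu\in(0,\frac14)$ fixed below, put
$$\mathbb H=\{\operatorname{Re}s\ge-\mu\},\qquad z=\sqrt{s+1},\qquad x=\operatorname{Re}z .$$
On $\mathbb H$ we have $x\ge|z|/\sqrt2\ge\frac12$. "Holomorphic on $\mathbb H$" means holomorphic near $\mathbb H$. A function $H$ is *real* if $H(\bar s)=\overline{H(s)}$.

A real holomorphic function on $\mathbb H$, possibly operator valued, is *smoothing* if $\|H(s)\|\le ce^{-\eta x}$ for some $c,\eta>0$. Inversion along $\operatorname{Re}s=-\mu$ then shows that $H=\hat h$, where $h$ is smooth, vanishes for $t\le0$, and satisfies
$$\|h(t)\|\le C_\eta\,c\,e^{-\mu t}.\tag{1}$$
Constants $C$ may depend on the plant and on the small parameter $\eta$.

## 2. Model and problem formulation

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with $C^\infty$ boundary. Let $\Gamma_1,\Gamma_2$ be disjoint, nonempty, relatively open subsets of $\partial\Omega$. Let $y_1,\dots,y_m\in\Omega$ be distinct, with $m=1$ if $d=1$. The plant is
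$$\partial_tu=\mathcal Lu:=\operatorname{div}(a\nabla u)+b\cdot\nabla u+\lambda u,\tag{2}$$
$$u=\mathcal U_i\ \text{ on }\Gamma_i,\qquad u=0\ \text{ on the rest of }\partial\Omega,\tag{3}$$
$$\dot Z=AZ+Bv,\qquad v_j(t)=u(y_j,t).\tag{4}$$
The coefficients are real, independent of time, and smooth on $\mathbb R^d$. The matrix $a$ is symmetric, positive definite, and constant outside a compact set.

The initial data are $u_0\in L^\infty(\Omega)$ and $Z_0\in\mathbb R^n$. Player $i$ chooses $\mathcal U_i\in L^1_{\rm loc}([0,\infty);L^2(\Gamma_i))$. Player 1 defends and Player 2 attacks.

**Assumption 1.** The Dirichlet realization $\mathcal L_D$ has its spectrum in $\operatorname{Re}s<0$, the pair $(A,B)$ is stabilizable, and $B$ is injective.

This assumption is in force throughout. It covers the heat equation with an unstable ODE considered in [4]. Fix a left inverse $B^+$ of $B$ and a gain $F$ with $A_0=A+BF$ Hurwitz. Choose $\mu$ so that the spectra of $\mathcal L_D$ and $A_0$ lie in $\operatorname{Re}s<-2\mu$.

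**Geometry.** Let $\rho$ be the distance on $\mathbb R^d$ of the Riemannian metric $a^{-1}$. Set
$$\ell_{ij}=\rho(\Gamma_i,y_j),\qquad r=\min_j\ \ell_{2j}/\ell_{1j}.$$
Player $i$ *sees* $y_j$ if there is $\eta_0>0$ with the following property: every minimizing geodesic from $y_j$ to a point of $\Gamma_i$, of length less than $\ell_{ij}+\eta_0$, meets $\partial\Omega$ only in $\Gamma_i$.

Both players see every point if $d=1$, or if $\Omega$ is convex and $a$ is constant.

The players *share the boundary* if each $\Gamma_i$ is the complement of the closure of the other. In that case a strictly nearer player always sees the point, since the relevant geodesics are too short to reach the closure of the other patch.

**Transfer functions.** Let $R(s)=(s-\mathcal L_D)^{-1}$. Let $D(s)g$ solve $(s-\mathcal L)h=0$ with boundary value $g$. The operator $D(s)=(I-sR(s))D(0)$ is uniformly bounded from $L^2(\partial\Omega)$ to $L^2(\Omega)$ on $\mathbb H$. It is the transform of a kernel of norm at most $Ct^{-7/8}e^{-2\mu t}$; see [6, Ch. 3].

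For $g\in L^2(\Gamma_i)$, put $P_{ij}(s)g=(D(s)g)(y_j)$, and let $P_i$ have rows $P_{ij}$. By Lemma 2 below, $P_i=\hat p_i$ is smoothing. The Laplace transform, density and interior regularity give
$$v=v^0+p_1*\mathcal U_1+p_2*\mathcal U_2,\qquad |v^0(t)|\le Ce^{-2\mu t}\|u_0\|_\infty,\tag{5}$$
where $v^0$ is the free response.

**Strategies.** A *law* for Player 1 is a relation
$$\mathcal U_1=k_0*Z+k_1*\mathcal U_1+k_2*\mathcal U_2\tag{6}$$
with $\hat k_0,\hat k_1,\hat k_2$ smoothing. Equations (4)–(6) form a linear Volterra system with continuous, exponentially bounded kernels. It has a unique global solution, which is exponentially bounded when $\mathcal U_2$ is.

The law is *ODE-only* if $k_2=0$. It is *stabilizing* if, for some $C,\mu'>0$ depending on the law,
$$|Z(t)|+\|u(t)\|_{L^2}\le Ce^{-\mu't}\big(|Z_0|+\|u_0\|_\infty\big)+C\operatorname*{ess\,sup}_{\tau\le t}\|\mathcal U_2(\tau)\|.$$

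Fix $1\le p\le\infty$. For zero initial data and $0<\epsilon<1$, define
$$J_\epsilon=\|Z\|_{L^p(0,\infty)}+\epsilon\|\mathcal U_1\|_{L^p(0,\infty;L^2(\Gamma_1))}.$$
The lower and upper values are
$$V^-(\epsilon)=\sup_{\|\mathcal U_2\|_{L^p}\le1}\ \inf_{\mathcal U_1}J_\epsilon,\qquad V^+(\epsilon)=\inf_{\substack{\text{stabilizing}\\ \text{ODE-only laws}}}\ \sup_{\|\mathcal U_2\|_{L^p}\le1}J_\epsilon .$$
Clearly $V^-\le V^+$. In $V^-$ the defender knows the whole attack, so $V^-$ also bounds from below the guaranteed cost of every nonlinear or time-varying strategy.

The function $\kappa(t)=\sqrt{\frac12\cot\frac{\pi t}2}$ decreases on $(0,1)$ and has integral $1$. Define the continuous nondecreasing function $\beta$ by
$$\int_0^{\beta(r)}\kappa(t)\,dt=\min\{r,1\}.\tag{7}$$

**The folded interval.** Folding explains why distance should matter. Take the heat equation on $(-1,1)$, with coupling point $y_1<0$ and Player 1 at $-1$. Set
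$$\mathcal U_1(t)=-u(2y_1+1,t)+2\mathcal V(t).$$
The even part $\frac12[u(y_1-\xi,t)+u(y_1+\xi,t)]$ solves the heat equation for $0<\xi<1+y_1$. At $\xi=0$ it has zero flux and equals $v$. At the other end it equals $\mathcal V$. This is the cascade of [1], and $\mathcal U_2$ does not appear in it. The farther player cannot use this construction, because its mirror point lies outside the interval.

Reflection is unavailable for general domains and coefficients. The kernel $G$ below replaces it.

## 3. Feedback design

Lemmas 1, 2 and 4 and Proposition 3 are proved in Section 4.

### 3.1 First kernel $G$

The first two statements bound the influence of a source at a distance.

**Lemma 1.** *Let $\nu=\max\{0,(d-3)/2\}$. For all $s\in\mathbb H$, all $f\in C(\bar\Omega)$, and all real $\phi$ that are $1$-Lipschitz for $\rho$,*
$$\|e^{x\phi}R(s)f\|_\infty\le C|z|^\nu\|e^{x\phi}f\|_\infty .$$

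**Lemma 2.** *Each $P_{ij}$ is real and holomorphic on $\mathbb H$. For every $\eta>0$ it satisfies $\|P_{ij}(s)\|\le Ce^{-(\ell_{ij}-\eta)x}$.*

A player can undo this attenuation at almost the same rate, at all points simultaneously.

**Proposition 3.** *Suppose Player 1 sees every $y_j$, and let $0<\eta<1$. There is a real holomorphic $G=(G_1,\dots,G_m):\mathbb H\to L^2(\Gamma_1)^m$ such that*
$$P_1G=I,\qquad\|G_j(s)\|\le Ce^{(\ell_{1j}+\eta)x}.\tag{8}$$
*If $m=1$, one can also arrange that $X=DG$ is holomorphic with values in $C(\bar\Omega)$ and that*
$$|X(s)(y)|\le C\exp\big(x[\ell_*-\min\{\rho(o,y),\ell_*\}]\big)\tag{9}$$
*for some $o\notin\bar\Omega$ with $\ell_*:=\rho(o,y_1)\le\ell_{11}+\eta$.*

Suppose Player 2 sees a point $y_j$. Applying the proposition to that player and that single point gives a right inverse $G^\circ$ of $P_{2j}$. We use it to define a smooth, exponentially decaying attack $\mathcal U^\circ$:
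$$\hat{\mathcal U}^\circ=e^{-qz}G^\circ,\qquad P_{2j}\hat{\mathcal U}^\circ=e^{-qz},\qquad q=\ell_{2j}+2\eta.\tag{10}$$

### 3.2 Second kernel $S$

A farther defender must leave part of the attack uncancelled. Choosing this part is a scalar two-block $H^\infty$ problem, in the sense of [16]. The next lemma determines its exponent.

**Lemma 4.** *Fix $0<q<\ell$, and consider the inequalities*
$$|S(s)|\le\gamma\,|e^{q\sqrt s}|,\qquad|1-S(s)|\le\gamma\epsilon^{-1}|e^{-(\ell-q)\sqrt s}|.\tag{11}$$

*(a) There is a real holomorphic $S$ satisfying (11) on $\operatorname{Re}s>0$ with $\gamma=\epsilon^{\beta(q/\ell)+o(1)}$ as $\epsilon\to0$.*

*(b) Suppose a holomorphic $S$ satisfies (11) on $\operatorname{Re}s\ge1$ with $\gamma|s|$ in place of $\gamma$. Then $\gamma\ge\epsilon^{\beta(q/\ell)+o(1)}$, where the $o(1)$ does not depend on $S$.*

### 3.3 Stability of the target system

Let $\Lambda=1+\max_{i,j}\ell_{ij}$. For $c\ge1$ define
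$$E_c(s)=\hat e_c(s)=\exp\big(-\Lambda(\sqrt{s+c}-\sqrt{c-\mu})\big).$$
On $\mathbb H$ we have $|E_c|\le1$ and $|E_c|\le C_ce^{-\Lambda x}$. In particular, $E_cG$ is smoothing. Also $E_c\to1$ locally uniformly as $c\to\infty$.

The target system is
$$\dot Z=AZ+B\,e_c*FZ+Bw.\tag{12}$$

**Lemma 5.** *For large $c$, the function $\Phi(s)=(s-A-E_cBF)^{-1}$ is bounded and holomorphic on $\mathbb H$. Its inverse transform is $O(e^{-\mu t})$.*

*Proof.* We have $\Phi^{-1}=(s-A_0)+(1-E_c)BF$. The resolvent $(s-A_0)^{-1}$ is bounded on $\mathbb H$ and tends to zero at infinity. Hence $\|(1-E_c)(s-A_0)^{-1}BF\|\le\frac12$ on $\mathbb H$ for large $c$. A Neumann series gives $\Phi=(s-A_0)^{-1}+O(|s+1|^{-2})$. The remainder is holomorphic and can be inverted along $\operatorname{Re}s=-\mu$. ∎

We fix such a $c$.

### 3.4 Main results: winner and value

**Theorem 1.**

*(i) Suppose $r>1$ and Player 1 sees every $y_j$. There is a stabilizing law under which $Z$ does not depend on $\mathcal U_2$. For every $\mathcal U_2$,*
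$$|Z(t)|\le Ce^{-\mu t}\big(|Z_0|+\|u_0\|_\infty\big).$$

*(ii) Suppose Player 2 sees a point $y_j$ with $\ell_{2j}<\ell_{1j}$. There is a strategy $\mathcal U_2=k*\mathcal U_1+\mathcal W$, with $\hat k$ smoothing and $\mathcal W$ a fixed smooth signal, under which $Z$ is unbounded for all initial data and all $\mathcal U_1$.*

*(iii) Suppose Player 2 sees a point $y_j$ with $\ell_{2j}\le\ell_{1j}$. Then no law (6) makes $Z$ independent of $\mathcal U_2$.*

*If the players share the boundary, the visibility hypotheses in (i) and (ii) hold automatically.*

*Proof.* (i) Choose $\eta$ with $\ell_{1j}+2\eta<\ell_{2j}$ for all $j$. Set
$$\hat k_0=E_cGF,\qquad k_1=0,\qquad\hat k_2=-GP_2=-\sum_jG_jP_{2j}.$$
These are smoothing by Lemma 2 and (8). Since $P_1G=I$, equation (5) becomes $v=v^0+e_c*FZ$. Thus $Z$ solves (12) with $w=v^0$, and Lemma 5 gives the bound. All the kernels that produce $\mathcal U_1$ and $u$ are integrable and decay exponentially, so the law is stabilizing.

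(ii) Choose $\eta$ with $\ell_{2j}+2\eta<\ell_{1j}$. Take $\hat k=-G^\circ P_{1j}$, which is smoothing, and let $\mathcal W$ be the convolution of $\mathcal U^\circ$ with $e^t$. Then $\mathcal U_1$ cancels from $v_j$, and (10) gives
$$e^{-t}v_j(t)\to e^{-q\sqrt2}>0.$$
On the other hand,
$$\int_t^{t+1}v=B^+\Big(Z(t+1)-Z(t)-A\int_t^{t+1}Z\Big).$$
Hence $Z$ is unbounded.

(iii) Suppose such a law exists, and start from rest. Then $Z\equiv0$ for every attack, and so $v\equiv0$. Use the attack (10). For large real $s$,
$$\hat{\mathcal U}_1=(I-\hat k_1)^{-1}\hat k_2\,\hat{\mathcal U}^\circ=O(e^{-\eta_1z}),$$
where $\eta_1>0$ depends only on the law. The identity $\hat v_j=0$ now gives
$$e^{-(\ell_{2j}+2\eta)z}\le Ce^{-(\ell_{1j}-\eta+\eta_1)z}.$$
This fails as $s\to\infty$ if $3\eta<\eta_1$. ∎

By (ii), a nonlinear strategy of the farther player either loses or fails to produce a locally integrable input on all of $[0,\infty)$.

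**Theorem 2.** *Suppose both players see every $y_j$. For every $1\le p\le\infty$,*
$$\lim_{\epsilon\to0}\frac{\log V^-(\epsilon)}{\log\epsilon}=\lim_{\epsilon\to0}\frac{\log V^+(\epsilon)}{\log\epsilon}=\beta(r).$$

*Proof. Upper bound.* Fix a small $\eta$, and put
$$\ell_j=\ell_{1j}+\eta,\qquad q_j=\min\{\ell_{1j},\ell_{2j}\}-\eta.$$
Apply Lemma 4(a) to $(q_j,\ell_j)$, with constant $\gamma_j$, and let $S_j(s)$ be the resulting function evaluated at $s+1$. Put $\gamma=\max_j\gamma_j$.

Since $1-S_j$ tends to zero at infinity, we can choose $c'$ so that $|(1-S_j)(1-E_{c'})|\le\gamma_j$ on $\mathbb H$ for all $j$. Set
$$T=E_{c'}\operatorname{diag}(1-S_j).$$
Both $T$ and $GT$ are smoothing. The $j$th diagonal entry of $I-T$ is $S_j+(1-S_j)(1-E_{c'})$. Therefore (8), (11), and Lemma 2 with $\eta/2$ give
$$\|(I-T)P_2\|+\epsilon\|GTP_2\|\le C\gamma e^{-\eta x/2},\tag{13}$$
with $C$ independent of $\epsilon$.

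We use the internal model structure [17], in which the defender subtracts its own effect from the measurement:
$$\hat k_0=E_cGF-GTB^+(s-A),\qquad\hat k_1=GTP_1,\qquad k_2=0.$$
Write $w=v^0+p_2*\mathcal U_2$. Then $B^+(s-A)\hat Z=B^+Z_0+P_1\hat{\mathcal U}_1+\hat w$. Substituting into (6) and (4) gives
$$\hat{\mathcal U}_1=E_cGF\hat Z-GT(\hat w+B^+Z_0),$$
$$\hat Z=\Phi\big[(I-BTB^+)Z_0+B(I-T)\hat w\big].$$
By (1) and Lemma 5, this ODE-only law is stabilizing.

For zero initial data, (13) bounds the transfer functions from $\mathcal U_2$ to $Z$ and to $\epsilon\,\mathcal U_1$ by $C\gamma e^{-\eta x/2}$. Here we use that $\Phi$ and $E_cG$ are bounded and independent of $\epsilon$. By (1), the corresponding kernels have $L^1$ norm at most $C\gamma$. Young's inequality gives
$$V^+(\epsilon)\le C\gamma=\epsilon^{\min_j\beta(q_j/\ell_j)+o(1)}.$$
The exponent $\min_j\beta(q_j/\ell_j)$ tends to $\beta(r)$ as $\eta\to0$.

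*Lower bound.* Start from rest, and let $\mathcal U_1$ be any response with $J_\epsilon<\infty$. Since $\hat v=B^+(s-A)\hat Z$, Hölder's inequality gives
$$|\hat v(s)|\le C|s|J_\epsilon,\qquad\|\hat{\mathcal U}_1(s)\|\le J_\epsilon/\epsilon\qquad(\operatorname{Re}s\ge1).\tag{14}$$
Choose $j$ attaining $r$ and use the attack (10). This attack does not depend on $\epsilon$, so normalizing it changes only constants. We have
$$\hat v_j=e^{-qz}+P_{1j}\hat{\mathcal U}_1 .$$

If $r\ge1$, evaluate this identity at $s=1$. Then (14) gives $J_\epsilon\ge\epsilon/C$, as required.

If $r<1$, take $\eta$ so small that $q<\ell:=\ell_{1j}-\eta$, and put
$$S=e^{qz}\hat v_j=1+e^{qz}P_{1j}\hat{\mathcal U}_1.$$
By (14), Lemma 2 and $|z-\sqrt s|\le1$, Lemma 4(b) applies with $\gamma=CJ_\epsilon$. Hence $V^-(\epsilon)\ge\epsilon^{\beta(q/\ell)+o(1)}$. Let $\eta\to0$ and use $V^-\le V^+$. ∎

**Remark.** Take $p=\infty$ and $r<1$, and restrict the defender to $\|\mathcal U_1\|_{L^\infty}\le M$. The smallest bound on $|Z|$ that it can guarantee against attacks of size one is
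$$M^{-\beta/(1-\beta)+o(1)},\qquad\beta=\beta(r),\quad M\to\infty.$$
Indeed, for small $\eta>0$, apply Theorem 2 with $\epsilon^{\beta-\eta-1}=M$ for the upper bound and with $\epsilon^{\beta+\eta-1}=2M$ for the lower bound. Since $\beta(\frac12)\approx0.198$, a defender twice as far away as its opponent needs amplitude of order roughly $\delta^{-4}$ to keep $|Z|\le\delta$.

Balancing each frequency separately would predict the exponent $r$, as in classical estimates for the sideways heat equation [18]. Causality lowers it: $\beta(r)<r$ for $0<r<1$, and $\beta(r)\sim\pi r^2/4$ as $r\to0$.

### 3.5 Semilinear diffusion

Replace (2) by
$$\partial_tu=\mathcal Lu+\mathcal N(u),\qquad u(\cdot,0)=0,\tag{15}$$
where $\mathcal N$ is real analytic near $0$ and $\mathcal N(0)=\mathcal N'(0)=0$.

**Theorem 3.** *Let $d\le3$, $m=1$ and $r>1$, and suppose Player 1 sees $y_1$. For all sufficiently small $\delta>0$, the following holds.*

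*Let $\mathcal U_2\in C^4(\partial\Omega\times\mathbb R)$ vanish outside $\Gamma_2\times(0,\infty)$ and have $C^4$ norm at most $\delta$. Let $\hat\theta$ be real and holomorphic on $\mathbb H$, with $|\hat\theta|\le\delta e^{-\ell_{21}x}$. Then there is a continuous $\mathcal U_1$, depending causally on $\mathcal U_2$, such that the solution of (15), (3) is global, satisfies $|u|\le C\delta$, and has*
$$u(y_1,t)=\theta(t)\quad\text{for all }t\ge0.$$

For small $Z_0$ one may take $\hat\theta=E_cF\Phi Z_0$. Then $\hat Z=\Phi Z_0$, so the ODE follows the same exponentially decaying trajectory under every such attack.

*Proof.* The defender must also cancel the nonlinear effect of its own signal. We therefore need a function space in which cancellation loses no regularity.

Choose $\eta$ with $\ell_{11}+2\eta<\ell_{21}$, and take $X,o,\ell_*$ from Proposition 3. Define
$$\varphi(y)=\min\{(\rho(y,\Gamma_2)-\eta)_+,\ \rho(o,y),\ \ell_*\},$$
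$$Q(s)f=R(s)f-(R(s)f)(y_1)\,X(s).$$
The weight $\varphi$ is nonnegative and $1$-Lipschitz, and $\varphi(y_1)=\ell_*$. Since $\nu=0$ for $d\le3$, Lemma 1 and (9) give
$$\|e^{x\varphi}Q(s)f\|_\infty\le C\|e^{x\varphi}f\|_\infty\qquad(s\in\mathbb H).\tag{16}$$

*The space.* We use a weighted form of Sjöstrand's algebra [19]. Take an even $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. Let $\Pi_k$ be the Fourier multiplier $\chi(\omega-k)$ in time, and put $x_k=\sqrt{|k|/2}$. Note that $x-x_k$ is uniformly bounded for $s\in\mathbb H$ with $|s-ik|\le3$.

Let $\mathcal X$ be the Banach space of real bounded continuous functions on $\bar\Omega\times\mathbb R$ that vanish for $t\le0$ and satisfy
$$\|u\|_{\mathcal X}=\sum_{k\in\mathbb Z}\ \sup_{y,t}\ e^{x_k\varphi(y)}|\Pi_ku(y,t)|<\infty.$$
This norm dominates the supremum norm. The term $\Pi_k(\Pi_{k'}u\,\Pi_{k''}w)$ vanishes unless $|k-k'-k''|\le2$, and in that case $x_k\le x_{k'}+x_{k''}+1$. Hence
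$$\|uw\|_{\mathcal X}\le C\|u\|_{\mathcal X}\|w\|_{\mathcal X}.\tag{17}$$

*The linear problem.* By (16), the unweighted norm of $Q$ is $O(e^{\ell_*x})$. Thus $E_{c'}Q$ is smoothing for every $c'\ge1$. Let $\mathcal Q_{c'}$ be the corresponding causal convolution.

On $\Pi_kf$, this operator acts through the symbol $\tilde\chi(\omega-k)(E_{c'}Q)(i\omega)$, where $\tilde\chi\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. Measure this symbol in the operator norm with weight $e^{x_k\varphi}$. By (16) and Cauchy's estimates, it is bounded together with two derivatives, uniformly in $k$ and $c'$.

The inverse Fourier transforms of these symbols are therefore uniformly bounded in $L^1$. For each $k$ they converge in $L^1$ as $c'\to\infty$. By dominated convergence in $k$, the operators $\mathcal Q_{c'}$ converge strongly on $\mathcal X$ to a bounded causal operator $\mathcal Q$.

The same argument gives $e_{c'}*f\to f$. Since $(\partial_t-\mathcal L)\mathcal Q_{c'}f=e_{c'}*f$, we obtain
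$$(\partial_t-\mathcal L)\mathcal Qf=f$$
in distributions. Moreover, $\mathcal Qf$ vanishes at $y_1$ and on $\partial\Omega\setminus\Gamma_1$.

*The fixed point.* Extend $\mathcal U_2$ along normals, with a cutoff, to a function $\tilde U$ supported where $\rho(\cdot,\Gamma_2)\le\eta$. There $\varphi=0$. Both $\tilde U$ and $(\partial_t-\mathcal L)\tilde U$ have two bounded time derivatives, so their $k$th blocks are $O(\delta/(1+k^2))$. Their $\mathcal X$ norms are therefore $O(\delta)$.

Let $u^\theta$ have transform $X\hat\theta$. By (9),
$$\|e^{x\varphi}X\hat\theta\|_\infty\le C\delta e^{-(\ell_{21}-\ell_*)x},$$
so $\|u^\theta\|_{\mathcal X}\le C\delta$ as well.

By (17) and the power series of $\mathcal N$, the map
$$u\mapsto\tilde U+u^\theta+\mathcal Q\big[\mathcal N(u)-(\partial_t-\mathcal L)\tilde U\big]$$
is a contraction of a ball of radius $C\delta$ in $\mathcal X$ when $\delta$ is small. Its fixed point solves (15), equals $\theta$ at $y_1$, and equals $\mathcal U_2$ on $\partial\Omega\setminus\Gamma_1$.

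Set $\mathcal U_1=u|_{\Gamma_1}$. By the maximum principle, $u$ is the unique response to these inputs. Every Picard iterate depends causally on $\mathcal U_2$, and hence so does $\mathcal U_1$. ∎

## 4. Well-posedness of the $G$ and $S$ kernels

### 4.1 Weighted estimates

*Proof of Lemma 1.* Subtract a constant from $\phi$ so that $|\phi|\le\operatorname{diam}_\rho\Omega$ on $\Omega$. Put $w=R(s)f$, and write $|\xi|_a^2=a\xi\cdot\bar\xi$.

For $|z|\ge K$, with $K\ge1$ to be chosen, set
$$\psi=(1-K/|z|)\phi,\qquad W=e^{z\psi}w.$$
Test $(z^2-1-\mathcal L)w=f$ with $e^{z\psi}\bar W$. This gives
$$\int|\nabla W|_a^2+2iz\operatorname{Im}(\bar W\,a\nabla W\cdot\nabla\psi)+z^2(1-|\nabla\psi|_a^2)|W|^2$$
$$=\int\big[b\cdot(\nabla W-zW\nabla\psi)+(\lambda+1)W+e^{z\psi}f\big]\bar W.$$
Multiply by $\bar z/x$, whose modulus is at most $\sqrt2$, and take real parts. The middle term on the left disappears, and $z^2$ becomes $|z|^2$. Since $1-|\nabla\psi|_a^2\ge K/|z|$, Young's inequality yields
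$$\tfrac12\int|\nabla W|_a^2+(K-C)|z|\,\|W\|_{L^2}^2\le C\|e^{z\psi}f\|_{L^2}\|W\|_{L^2},$$
with $C$ independent of $K$. Fix $K=C+1$. Then $x(\phi-\psi)$ is bounded, and we obtain
$$\|W\|_{H^1}\le C|z|^{-1/2}\|e^{x\phi}f\|_\infty.$$

Put $2^*=2d/(d-2)$ if $d\ge3$, and $2^*=2d$ otherwise. Sobolev's inequality gives
$$\|e^{x\phi}w\|_{L^{2^*}}\le C|z|^{-1/2}\|e^{x\phi}f\|_\infty.\tag{18}$$
This also holds for $|z|\le K$, because the weights are then bounded and $s$ ranges over a compact subset of the resolvent set.

Kato's inequality gives $-(\mathcal L+1)|w|\le|f|$, and $|w|\in H^1_0(\Omega)$. Let $B_y$ be the intersection of $\Omega$ with the ball of radius $1/|z|$ about $y$. The local bound for subsolutions [20, Theorems 8.17 and 8.25], which is elementary for $d=1$, gives
$$|w(y)|\le C\big(|z|^{d/2^*}\|w\|_{L^{2^*}(B_y)}+|z|^{-2}\|f\|_{L^\infty(B_y)}\big).$$
The function $x\phi$ has bounded oscillation on $B_y$, and $d/2^*-\frac12=\nu$. Now apply (18). ∎

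*Proof of Lemma 2.* Holomorphy follows from that of $D(s)$ and interior elliptic estimates. Reality follows from that of the coefficients. For the bound, we may assume $\eta<\ell_{ij}$ and, by density, take $g\in C_c^\infty(\Gamma_i)$.

Put $h=D(s)g$ and $\phi=\rho(\cdot,\Gamma_i)$. Choose a smooth $\chi$ that vanishes near $\bar\Gamma_i$ and equals $1$ where $\phi\ge\eta/2$.

Near $\operatorname{supp}\chi$, the function $h$ has zero boundary values and solves $\mathcal Lh=sh$. Also $\|h\|_{L^2}\le C\|g\|$. Iterating local elliptic estimates bounds $|h|+|\nabla h|$ on $\operatorname{supp}\chi$ by $C|z|^C\|g\|$.

We have $\chi h=R(s)f$, where $f=-[\mathcal L,\chi]h$ is supported in $\{\phi\le\eta/2\}$. Lemma 1 gives
$$|h(y_j)|\le C|z|^Ce^{-(\ell_{ij}-\eta/2)x}\|g\|.$$
The power of $|z|$ is absorbed by $e^{\eta x/2}$. ∎

### 4.2 $G$ kernel

We first aim a high-frequency solution at one coupling point from a source outside the domain.

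**Lemma 6.** *Let $o\notin\bar\Omega$, and suppose $y_k$ is not in the cut locus of $o$. Suppose the minimizing geodesic from $o$ to $y_k$ meets $\partial\Omega$ only in $\Gamma_1$. Put $\phi=\rho(o,\cdot)$ and $\ell_*=\phi(y_k)$.*

*There is a bounded real holomorphic $g:\mathbb H\to L^2(\Gamma_1)$, with values in $C_c^\infty(\Gamma_1)$, such that*
$$P_{1k}g=e^{-\ell_*z}\big(1+O(|z|^{-1})\big),\tag{19}$$
$$|Dg|\le C|z|^{\nu+1}e^{-x\phi},\qquad|Dg|\le Ce^{-x\min\{\phi,\ell_*\}}.\tag{20}$$

*Proof.* For small $\delta>0$, geodesic polar coordinates $(\phi,\vartheta)$ about $o$ are valid in a thin cone around the geodesic for $0<\phi<\ell_*+3\delta$. We can choose this cone to avoid $\partial\Omega\setminus\Gamma_1$. In the cone, $|\nabla\phi|_a=1$, so
$$e^{z\phi}(s-\mathcal L)(e^{-z\phi}\alpha)=z\mathcal T\alpha-(\mathcal L+1)\alpha,$$
where $\mathcal T=2\partial_\phi+\operatorname{div}(a\nabla\phi)+b\cdot\nabla\phi$.

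Solve the transport equations
$$\mathcal T\alpha_0=0,\qquad\mathcal T\alpha_l=(\mathcal L+1)\alpha_{l-1}\quad(1\le l\le l_0),$$
with $l_0\ge\nu+1$. Prescribe initial values on a small sphere about $o$ that misses $\bar\Omega$. For $\alpha_0$, use a bump in $\vartheta$, normalized so that $\alpha_0(y_k)=1$. For the other amplitudes, use zero. The angular support is preserved along rays. When $d=1$ there is no angular variable.

Let $\chi(\phi)$ equal $1$ for $\phi\le\ell_*+\delta$ and $0$ for $\phi\ge\ell_*+2\delta$. Extend
$$h=\chi(\phi)\,e^{-z\phi}\sum_{l=0}^{l_0}z^{-l}\alpha_l$$
by zero to $\bar\Omega$, and put $g=h|_{\partial\Omega}$. Then $Dg=h-R(s)f$, where $f=(s-\mathcal L)h$ satisfies
$$|f|\le Ce^{-x\phi}\big(|z|^{-l_0}+|z|\,\mathbf 1_{\{\phi\ge\ell_*+\delta\}}\big).$$
Lemma 1 with weight $\phi$ proves the first bound in (20). With weight $\min\{\phi,\ell_*\}$ it gives
$$|R(s)f|\le C|z|^{-1}e^{-x\min\{\phi,\ell_*\}}.$$
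This proves (19) and the second bound in (20). ∎

At finite frequencies there is no obstruction to inversion.

**Lemma 7.** *For every $s\in\mathbb H$, the operator $P_1(s)$ maps $C_c^\infty(\Gamma_1)$ onto $\mathbb C^m$.*

*Proof.* Let $d\ge2$, and suppose $\sum_jc_jP_{1j}(s)$ vanishes on $C_c^\infty(\Gamma_1)$. Let $\psi\in L^1(\Omega)$ solve
$$(s-\mathcal L^{\mathsf T})\psi=\sum_jc_j\delta_{y_j}$$
with zero Dirichlet data, where $\mathcal L^{\mathsf T}$ is the formal transpose. It is smooth up to the boundary away from the $y_j$.

Green's formula shows that the conormal derivative of $\psi$ vanishes on $\Gamma_1$. The set $\Omega\setminus\{y_1,\dots,y_m\}$ is connected, so unique continuation from zero Cauchy data [21] gives $\psi=0$ almost everywhere. Hence every $c_j$ is zero.

Let $d=1$. If $P_1(s)=0$, the nonzero solution $D(s)\mathbf 1_{\Gamma_1}$ vanishes at $y_1$ and at the opposite endpoint. Thus $s$ is a Dirichlet eigenvalue on a subinterval. By Sturm–Liouville theory, $s$ is real and lies below the largest eigenvalue of $\mathcal L_D$. This contradicts $s\in\mathbb H$. ∎

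*Proof of Proposition 3.* It suffices to prove the bounds with $3m\eta$ in place of $\eta$. We may assume that $3m\eta$ is smaller than a common visibility constant $\eta_0$.

*Step 1: placing the sources.* Choose $\sigma_k\in\Gamma_1$ with $\rho(y_k,\sigma_k)<\ell_{1k}+\eta$. Call a pair $(j,k)$ *close* if $\rho(y_j,\sigma_k)<\ell_{1j}+\eta_0$.

Limits of minimizing geodesics are minimizing, and $\partial\Omega\setminus\Gamma_1$ is closed. Hence each $\sigma_k$ has a neighborhood of radius less than $\eta$ with the following property: for each close pair $(j,k)$, all minimizing geodesics from $y_j$ to this neighborhood avoid $\partial\Omega\setminus\Gamma_1$.

Choose $o_k$ in this neighborhood, outside $\bar\Omega$ and outside the cut loci of all the $y_j$. These cut loci are closed null sets, and the cut relation is symmetric. We claim that the $o_k$ can also be chosen so that the sums
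$$\sum_j\rho(y_j,o_{\pi(j)})$$
are distinct for distinct permutations $\pi$.

To prove the claim, it suffices to show that $\rho(y_j,\cdot)-\rho(y_{j'},\cdot)$ is not constant on any open set when $j\ne j'$. Each unwanted equality then defines a closed nowhere dense set of tuples $(o_k)$.

If the difference were constant on an open set off the cut loci, the two gradients would agree there. The minimizing geodesics from any point of that set to $y_j$ and $y_{j'}$ would then start in the same direction. One of $y_j,y_{j'}$ would lie inside the geodesic to the other. The minimizing geodesic between $y_j$ and $y_{j'}$ would thus be unique, and the open set would lie on its prolongation. This is impossible, since $m\ge2$ requires $d\ge2$.

Put $c_{jk}=\rho(y_j,o_k)-\ell_{1j}$. Then $c_{jk}\ge-\eta$ and $c_{kk}\le2\eta$. The unique minimizing permutation $\pi$ therefore satisfies
$$\sum_jc_{j\pi(j)}\le2m\eta,\qquad c_{j\pi(j)}\le(3m-1)\eta.$$
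It follows that $\rho(y_j,\sigma_{\pi(j)})\le\ell_{1j}+3m\eta$, so every pair $(j,\pi(j))$ is close. Relabel the sources so that $\pi$ is the identity. Lemma 6 now supplies a function $g_k$ aimed from $o_k$ at $y_k$.

*Step 2: high frequencies.* Let $\mathsf M_{jk}=e^{\ell_{1j}z}P_{1j}g_k$. By (20),
$$|\mathsf M_{jk}|\le C|z|^{\nu+1}e^{-c_{jk}x}.$$
By (19) and the strict minimality of the identity permutation, the diagonal term dominates the determinant:
$$\det\mathsf M=e^{-z\sum_kc_{kk}}\big(1+o(1)\big)\qquad(|s|\to\infty,\ s\in\mathbb H).$$
Thus $\det\mathsf M$ has only finitely many zeros in $\mathbb H$. The cofactors are $O(e^{m\eta x})$, so $\|\mathsf M^{-1}\|\le Ce^{3m\eta x}$ for large $|s|$.

Consequently
$$G^\infty=(g_1,\dots,g_m)\,\mathsf M^{-1}\operatorname{diag}(e^{\ell_{1j}z})$$
is a meromorphic right inverse of $P_1$ that obeys (8) for large $|s|$. If $m=1$, then $G^\infty=g_1/(P_1g_1)$, and (19)–(20) also give (9) for large $|s|$.

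*Step 3: removing the poles.* At each pole $s_*$, Lemma 7 gives $Y\in C_c^\infty(\Gamma_1)^m$ with $P_1(s_*)Y=I$. Then $Y(P_1(s)Y)^{-1}$ is a holomorphic right inverse near $s_*$.

Fix $\Lambda'>\Lambda+3m\eta$. By Hermite interpolation, choose $G^0$ to be $e^{-\Lambda'z}$ times a polynomial with coefficients in $C_c^\infty(\Gamma_1)^m$, agreeing with each local inverse to the order of the corresponding pole. Then
$$G=G^0+G^\infty(I-P_1G^0)$$
is holomorphic on $\mathbb H$, and $P_1G=I$.

For fixed smooth boundary data, $D(s)$ grows at most polynomially in the supremum norm, by Lemma 1 with $\phi=0$. The choice of $\Lambda'$ therefore makes $\|G-G^\infty\|$ and $\|D(G-G^\infty)\|_\infty$ bounded for large $|s|$. So (8) and (9) hold for $G$ at large $|s|$, and hence on all of $\mathbb H$.

Finally, replace $G(s)$ by $\frac12\big(G(s)+\overline{G(\bar s)}\big)$ to make it real. ∎

### 4.3 $S$ kernel

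*Proof of Lemma 4.* Put $L=\log(1/\epsilon)$, $r'=q/\ell$ and $\beta'=\beta(r')$.

Let $\Theta$ be the outer function on $\operatorname{Re}s>0$ that is positive on the real axis and whose log-modulus is the Poisson integral of
$$-\big(\ell\sqrt{|\omega|/2}-L\big)_+.$$
The Poisson integral of $\sqrt{|\omega|/2}$ is $\operatorname{Re}\sqrt s$. Hence
$$|\Theta(s)|\le\min\{1,\ \epsilon^{-1}|e^{-\ell\sqrt s}|\}.\tag{21}$$

For real $s=(L\xi/\ell)^2$, substitute $\omega=s\cot(\pi t/2)$ in the Poisson integral. This gives
$$e^{q\sqrt s}\,\Theta(s)=e^{L(r'\xi-H(\xi))},\qquad H(\xi)=\int_0^1(\xi\kappa(t)-1)_+\,dt.$$
By (7),
$$H(\xi)\ge\int_0^{\beta'}(\xi\kappa(t)-1)\,dt=r'\xi-\beta'.$$
Equality holds at $\xi=1/\kappa(\beta')$, because $\kappa$ is decreasing. Thus the continuous function $r'\xi-H(\xi)$ has maximum $\beta'$. It is also at most $1-(1-r')\xi$, since $H(\xi)\ge\xi-1$. Laplace's principle gives, for every $k\ge0$,
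$$\int_0^\infty\zeta^ke^{q\zeta}\,\Theta(\zeta^2)\,d\zeta=\epsilon^{-\beta'+o(1)}.\tag{22}$$

(a) Let $N$ be the integral in (22) with $k=0$, and define
$$S(s)=\frac1N\int_0^{\sqrt s}e^{q\zeta}\,\Theta(\zeta^2)\,d\zeta.$$
By (21), the integrand decays exponentially in the sector $|\arg\zeta|<\pi/4$. Its integral along every ray from $0$ in that sector is therefore $N$.

On such a ray, $|d\zeta|\le\sqrt2\,d(\operatorname{Re}\zeta)$. Use the first bound in (21) from $0$ to $\sqrt s$, and the second from $\sqrt s$ to infinity. We obtain
$$|S(s)|\le\frac{\sqrt2}{qN}\,|e^{q\sqrt s}|,\qquad|1-S(s)|\le\frac{\sqrt2}{(\ell-q)N\epsilon}\,|e^{-(\ell-q)\sqrt s}|.$$
Together with (22), this proves (a).

(b) The functions $S$ and $S-1$ have the same derivative, so both hypotheses bound $S'$. For $\operatorname{Re}s\ge0$, Cauchy's estimate on the unit disc about $s+2$ gives
$$\left|\frac{e^{-q\sqrt s}\,S'(s+2)}{s+1}\right|\le C\gamma\min\{1,\ \epsilon^{-1}|e^{-\ell\sqrt s}|\}.$$
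The function inside the modulus is bounded and holomorphic. Its log-modulus is therefore at most the Poisson integral of its boundary log-modulus. So its modulus is at most $C\gamma|\Theta(s)|$.

Since $S(s)\to1$ as $s\to+\infty$ and $|S(2)|\le C\gamma$, we conclude that
$$1\le C\gamma\Big(1+\int_0^\infty(1+s)\,e^{q\sqrt s}\,\Theta(s)\,ds\Big)=\gamma\,\epsilon^{-\beta'+o(1)},$$
where the last step uses (22). ∎

## 5. Conclusion

For a stable diffusion under the visibility condition, geodesic distance answers the zero-sum form of the noncooperative question raised in [4]. A controller strictly nearer to all coupling points can be designed without knowing the other controller's law, and can remove its influence on the ODE entirely. A farther controller faces the power law (7), whether it measures only the ODE or knows the whole attack.

Several cases remain open. The construction of $G$ does not cover shortest paths that bend along the boundary. We have not treated unstable reaction terms, model error or measurement noise. The semilinear result is local, and its proof uses $d\le3$ to avoid a loss of derivatives in Lemma 1.
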